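# A Short Proof of the Rank Criterion for Paramonotonicity

Claude

*Autonomous unpublished manuscript*

Let $T$ be a continuously differentiable operator on a convex set $C\subset\mathbb{R}^n$ with nonempty interior. Iusem proved that $T$ is paramonotone in $C$ if, at every point, the symmetric part of its Jacobian is positive semidefinite and has rank at least that of the Jacobian. We give a short proof of this theorem, without assuming continuity of the Jacobian. When the monotonicity inequality is an equality at two points, each of them solves a minimization problem, and the theorem follows from the first order optimality conditions. Once monotonicity is known, the Jacobian is used only at these two points.

*Keywords:* monotone operators, paramonotone operators, optimality conditions

*Mathematics Subject Classification:* 47H05, 90C25, 90C33

## 1. Introduction

Let $C\subset\mathbb{R}^n$ be convex. An operator $T\colon C\to\mathbb{R}^n$ is *monotone* in $C$ when $\langle T(x)-T(y),x-y\rangle\ge 0$ for all $x,y\in C$. It is *paramonotone* in $C$ when, in addition, equality occurs only if $T(x)=T(y)$. This property goes back to Bruck [2] and owes its name to Censor, Iusem and Zenios [3], who used it in the convergence analysis of an interior point method for variational inequalities.

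The main theorem of Iusem [5, Proposition 4.2] is a test for paramonotonicity when $T$ is of class $\mathcal{C}^1$ and $C$ has nonempty interior. It suffices that, at each point, the symmetric part of the Jacobian $J_T$ be positive semidefinite and have rank at least that of $J_T$. The theorem also gives three alternative forms of the rank condition. First order characterizations of related notions appear in [4].

The only published proof of this theorem known to us is the original one, which rests on three preparatory propositions. Given $x,y$ with $\langle T(x)-T(y),x-y\rangle=0$, it spreads this equality over the segment joining them and differentiates along the segment. It then applies the rank condition at every intermediate point, and returns from $J_T$ to $T$ by applying the mean value theorem to each component.

Our proof removes this passage along the segment. If $T$ is monotone and $x,y$ are as above, then $x$ minimizes $p\mapsto\langle T(p)-T(y),p-y\rangle$ on $C$. When $x$ is an interior point at which $T$ is differentiable, the gradient of this function vanishes at $x$, that is,

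$$T(x)-T(y)=-J_T(x)^t(x-y). \tag{1.1}$$

Thus $T(x)-T(y)$ is given by a single matrix, and only linear algebra remains. Boundary points are handled by the inequality form of the same optimality condition.

Some of the ingredients are known. For linear operators (1.1) is a standard fact, which is proved for monotone linear relations in [1, Lemma 2.9]. Equality in the monotonicity inequality is also turned into a statement about minimizers in the proof that subdifferentials are paramonotone ([3], [5, Proposition 2.2]). There the function to be minimized comes from a convex potential, which is not available here. We have not seen (1.1) used for nonlinear operators in this context.

Section 2 contains the linear algebra, and Section 3 proves the theorem and a pointwise version of it. Section 4 compares the two methods. The proofs use no result from the references.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $A^t$ for the transpose of a matrix $A$, and $\tilde A=\frac12(A+A^t)$ for its symmetric part.

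## 2. The case of linear operators

The following fact is known (see [5, Section 3] and [1, Corollary 4.9]). We prove it in the form that we need.

**Proposition 2.1.** *Let $A\in\mathbb{R}^{n\times n}$. Assume that $\tilde A$ is positive semidefinite and that one of the following conditions holds:*

(i) $\ker(\tilde A)\subset\ker(A)$,

(ii) $\operatorname{rank}(A)\le\operatorname{rank}(\tilde A)$,

(iii) *$A=V\tilde A$ for some $V\in\mathbb{R}^{n\times n}$,*

(iv) *the operator $v\mapsto Av$ is paramonotone in $\mathbb{R}^n$.*

*Then $\langle Ad,d\rangle\le 0$ implies $A^td=0$.*

**Proof.** If $\langle Ad,d\rangle\le0$, then $d$ is a zero, hence a minimizer, of the nonnegative function $v\mapsto\langle Av,v\rangle$. So the gradient $2\tilde Ad$ vanishes. In particular $\ker(A)\subset\ker(\tilde A)$, and comparing dimensions shows that (ii) implies (i). Clearly (iii) implies (i) as well.

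Now $Ad=0$ follows from (i) because $\tilde Ad=0$, and from (iv) because $\langle Ad-A0,d-0\rangle=0$. In all cases $A^td=2\tilde Ad-Ad=0$. □

## 3. The case of differentiable operators

From now on $C\subset\mathbb{R}^n$ is convex with nonempty interior, and $T\colon C\to\mathbb{R}^n$. Differentiability at $x\in C$ means that $T(p)=T(x)+J_T(x)(p-x)+o(\|p-x\|)$ as $p\to x$ in $C$.

We use the usual optimality condition: if $x$ minimizes $h$ on $C$ and $h$ is differentiable at $x$, then $\langle\nabla h(x),p-x\rangle\ge0$ for all $p\in C$. Indeed, this number is the right derivative of $\alpha\mapsto h(x+\alpha(p-x))$ at $0$.

**Proposition 3.1.** *Let $T$ be differentiable in $C$. Assume that, for each $x\in C$, the matrix $\tilde J_T(x)$ is positive semidefinite and $A=J_T(x)$ satisfies one of the conditions* (i)–(iv) *of Proposition 2.1. Then $T$ is paramonotone in $C$.*

**Proof.** For $p,q\in C$, the mean value theorem applied to $\alpha\mapsto\langle T(q+\alpha(p-q)),p-q\rangle$ gives $w\in C$ such that
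$$\langle T(p)-T(q),p-q\rangle=\langle J_T(w)(p-q),p-q\rangle\ge0.$$
So $T$ is monotone in $C$.

Take $x,y\in C$, put $d=x-y$ and $e=T(x)-T(y)$, and suppose that $\langle e,d\rangle=0$. By monotonicity, $x$ minimizes $h(p)=\langle T(p)-T(y),p-y\rangle$ on $C$. Since $\nabla h(x)=e+J_T(x)^td$, we have

$$\langle e+J_T(x)^td,\;p-x\rangle\ge0\qquad\text{for all }p\in C. \tag{3.1}$$

The choice $p=y$ gives $\langle J_T(x)d,d\rangle\le0$, so that $J_T(x)^td=0$ by Proposition 2.1. Now (3.1) says that $x$ minimizes the linear function $\langle e,\cdot\rangle$ on $C$. Exchanging $x$ and $y$ replaces $e$ by $-e$, so $y$ maximizes the same function on $C$. Since $\langle e,x\rangle=\langle e,y\rangle$, this function is constant on $C$. As $C$ has nonempty interior, $e=0$. □

This contains [5, Proposition 4.2] under each of its four hypotheses. The fourth is phrased there as paramonotonicity of $y\mapsto J_T(x)(y-x)$, which is condition (iv) after a translation.

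The same argument gives a statement about a single pair of points, with no regularity assumed elsewhere.

**Proposition 3.2.** *Let $T$ be monotone in $C$, and let $x,y\in C$ satisfy $\langle T(x)-T(y),x-y\rangle=0$. Then $T(x)=T(y)$ in each of the following cases:*

(a) *$T$ is differentiable at $x$ and $y$, and both $J_T(x)$ and $J_T(y)$ satisfy the hypotheses of Proposition 2.1;*

(b) *$x\in\operatorname{int}(C)$, $T$ is differentiable at $x$, and $J_T(x)$ satisfies the hypotheses of Proposition 2.1.*

**Proof.** Case (a) is the previous proof from its second paragraph on. In case (b), with the same notation, $\nabla h(x)=0$ because $x$ is an interior minimizer. This is (1.1), namely $e=-J_T(x)^td$. Hence $\langle J_T(x)d,d\rangle=-\langle e,d\rangle=0$, and Proposition 2.1 gives $e=0$. □

The assumption $x\in\operatorname{int}(C)$ cannot be dropped from (b). Take $C=\mathbb{R}\times[0,\infty)$ and $T(p_1,p_2)=(2p_1p_2,-p_1^2)$. Then $\tilde J_T(p)=\operatorname{diag}(2p_2,0)$, so $T$ is monotone in $C$. At $x=(0,0)$ the Jacobian is zero and satisfies (i)–(iv). However, for $y=(1,0)$ the vector $T(x)-T(y)=(0,1)$ is nonzero and orthogonal to $x-y$.

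## 4. Final remarks

The argument of [5] can itself be condensed. With $d=x-y$, the function $\alpha\mapsto\langle T(y+\alpha d),d\rangle$ is nondecreasing on $[0,1]$. If its end values agree, its derivative vanishes identically. The linear algebra of Section 2 then gives $J_T(y+\alpha d)d=0$ for all $\alpha$, and so $T$ is constant on the segment. For gradients of convex functions, a related argument with the integrated Hessian appears in [6].

This condensed version is no longer than our proof, and it does not use the interior of $C$. The gain we claim over it lies in what the proof requires rather than in length. It needs the rank condition along the whole segment, and it must pass from $J_T$ back to $T$ a second time. In our proof the mean value theorem is used once, only to obtain monotonicity. Both the linear and the nonlinear step then come from one observation, that a zero of a nonnegative function is a minimizer. This is why the proof also yields Proposition 3.2, in which $T$ need not be differentiable between $x$ and $y$.
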